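\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}

\title{A Short Proof of the Local Construction\\ of the Smith Normal Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wilkening and Yu showed how to assemble a Smith form with multipliers of a
regular matrix polynomial from local Smith forms at the irreducible factors
of its determinant. We give a short, self-contained proof of their result
over an arbitrary field. The passage from local to global, in all of its
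variants, follows from one matrix identity. The local forms come from a lemma
that moves one irreducible factor into the diagonal matrix. The same lemma
also produces a global Smith form directly, with no gluing and no
triangularization.

\medskip\noindent
\emph{Key words:} Matrix polynomial, Smith form, local Smith form,
unimodular multiplier

\noindent
\textbf{AMS subject classifications.} 15A21, 68W30, 11C20
\end{abstract}

\section{Introduction}

Many questions about a square matrix polynomial $A(\lambda)$ over a field $K$
become scalar questions once it is brought to Smith form,
\begin{equation}\label{eq:smith}
  A(\lambda)V(\lambda)=E(\lambda)D(\lambda).
\end{equation}
Here $V$ and $E$ have constant nonzero determinants, and $D$ is diagonal, with
monic entries each of which divides the next. The matrix $D$ records the zeros
of $A$ and their multiplicities. For problems such as decoupling a linear
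system of differential equations, the multipliers $V$ and $E$ are needed as
well \cite{GLR,Kailath}.

Most symbolic methods reach \eqref{eq:smith} through unimodular elimination on
$A$. This line of work includes the algorithm of Kannan \cite{Kannan}, the
randomized algorithms of Kaltofen, Krishnamoorthy and Saunders \cite{KKS} and
of Storjohann and Labahn \cite{SL}, and the deterministic algorithm of Villard
\cite{Villard}. A second line of work studies $A$ near a single zero of its
determinant by means of Jordan chains \cite{GKS,W}.

Wilkening and Yu \cite{WY} joined the two subjects. They compute a local
multiplier for each irreducible factor of $\det A$, combine these into one
matrix $B$, and triangularize $B$ by row operations. Their main result is that
the inverse of the accumulated row operations is a global multiplier $V$. They
prove this by induction on the columns. A second and longer proof handles the
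version in which entries are reduced modulo the invariant factors along the
way. The closest later argument known to us is due to Birmpilis, Labahn and
Storjohann \cite[Section~2.2]{BLS}, who justify an analogous triangularization
for integer matrices by splitting the inverse of a Hermite form into $2n$
factors.

In Section~\ref{sec:main}, we prove the result of \cite{WY}, including its
variants and its degree bounds, from two observations. The first is that a
linear dependence modulo $p$ among the columns of $E$ always allows a factor
$p$ to be moved from $E$ to $D$ \emph{while keeping the divisibility chain in
$D$}. The second is the identity
\[
  (AVD^{-1})\,(DV^{-1}BD^{-1})=ABD^{-1},
\]
which replaces both proofs of the triangularization step. We do not assume
that Smith forms exist, locally or globally, and we use no result of
\cite{WY}. Section~\ref{sec:compare} compares the argument with earlier ones
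and identifies what is borrowed from them. Appendix~\ref{app} verifies the
particular order of local operations used in \cite{WY}.

\section{Preliminaries}

Throughout, $K$ is a field, $R=K[\lambda]$, and $A$ is an $n\times n$ matrix
over $R$ that is \emph{regular}, meaning that $\det A\neq0$. We write
\[
  \det A=\mathrm{const}\cdot\Delta,\qquad
  \Delta=p_1^{\kappa_1}\cdots p_l^{\kappa_l},
\]
with distinct monic irreducible $p_j$ and all $\kappa_j\ge1$. We assume
$l\ge1$, since otherwise $V=D=I$ solves \eqref{eq:smith}. A matrix over
$K(\lambda)$ is \emph{polynomial} if its entries lie in $R$, and
\emph{unimodular} if in addition its determinant is a nonzero constant. The
$i$th columns of $V$, $E$, $B$ and $V_j$ are denoted by $v_i$, $e_i$, $b_i$
and $v_{ji}$.

\subsection{Smith Forms}

\begin{definition}
A \emph{partial Smith form} of $A$ is an equation $AV=ED$ in which $V$ is
unimodular, $E$ is polynomial, and $D=\diag[d_1,\dots,d_n]$ has monic entries
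with $d_1\mid d_2\mid\dots\mid d_n$. It is a \emph{Smith form} if $E$ is
unimodular.
\end{definition}

In a partial Smith form,
\begin{equation}\label{eq:det}
  \det E\,\det D=\mathrm{const}\cdot\Delta ,
\end{equation}
so it is a Smith form exactly when $\det D=\Delta$.

\begin{definition}
A \emph{local Smith form} of $A$ at $p_j$ is an equation
\[
  AV_j=E_jD_j,\qquad
  D_j=\diag[p_j^{\kappa_{j1}},\dots,p_j^{\kappa_{jn}}],\qquad
  0\le\kappa_{j1}\le\dots\le\kappa_{jn},
\]
in which $V_j$ and $E_j$ are polynomial and $p_j$ divides neither of their
determinants.
\end{definition}

Counting factors $p_j$ in the determinants of both sides gives
$\det D_j=p_j^{\kappa_j}$.

\subsection{Three Elementary Facts}

\begin{itemize}
\item[(F1)] If $p$ is irreducible, $R/pR$ is a field. Hence $p\mid\det E$ if
and only if some column of $E$ is congruent modulo $p$ to a linear combination
of the columns before it. (The empty combination is zero.)
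\item[(F2)] If $f,g\in R$ are coprime and the matrices $fX$ and $gX$ are
polynomial, then so is $X$. Indeed, $X=afX+bgX$ when $af+bg=1$.
\item[(F3)] The Euclidean algorithm brings any polynomial column vector to the
form $[0;\dots;0;r]$ by unimodular row operations.
\end{itemize}

\section{Construction of a (global) Smith Form}\label{sec:main}

After $\det A$ has been factored, the construction has three steps. We state
each of them broadly enough to include every variant in \cite{WY}.

\begin{itemize}
\item Step 1. Find a local Smith form $AV_j=E_jD_j$ at each $p_j$, and put
$D=D_1\cdots D_l=\diag[d_1,\dots,d_n]$. Thus $d_1\mid\dots\mid d_n$ and
$\det D=\Delta$.
\item Step 2. Find a polynomial matrix $B$ such that
\begin{equation}\label{eq:glue}
  b_i\equiv v_{ji}\pmod{p_j^{\max(\kappa_{ji},1)}},\qquad
  (1\le i\le n,\quad 1\le j\le l).
\end{equation}
\item Step 3. Find a unimodular $V$ such that $V^{-1}B$ is lower triangular
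or, more generally,
\begin{equation}\label{eq:tri}
  (V^{-1}B)_{mi}\equiv0\pmod{d_i},\qquad (m<i).
\end{equation}
\end{itemize}

The main result of \cite{WY}, given there as an algorithm and a sequence of
propositions, can now be stated as follows.

\begin{theorem}\label{thm:main}
Let $A$ be a regular matrix polynomial over any field.
\begin{itemize}
\item[(a)] Step 1 can be carried out with each $V_j$ unimodular and
$\deg v_{ji}\le\max(\kappa_{ji}\deg p_j-1,\,0)$. The matrix $V_j$ is obtained
from $I$ by column operations determined by $\kappa_j$ linear dependences over
$R/p_jR$.
\item[(b)] Steps 2 and 3 can always be carried out. For all choices made in
Steps 1--3, whether or not the $V_j$ are unimodular, the matrix $E=AVD^{-1}$
is unimodular. Hence $AV=ED$ is a Smith form of $A$.
\end{itemize}
\end{theorem}

\subsection{Moving One Factor (Step 1)}\label{sec:step1}

\begin{lemma}\label{lem:move}
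Let $AV=ED$ be a partial Smith form, and let $p$ be a monic irreducible factor
of $\det E$. Then column additions on $V$ lead to a partial Smith form in
which one $d_i$ is multiplied by $p$ and the others are unchanged.
\end{lemma}

\begin{proof}
By (F1), for some $i$ there is a relation
\begin{equation}\label{eq:dep}
  e_i\equiv\sum_{m<i}a_me_m \pmod p,\qquad \deg a_m<\deg p .
\end{equation}
Suppose that $i<n$ and that $p$ does not divide $h=d_{i+1}/d_i$. The operation
\begin{equation}\label{eq:shift}
  v_i\leftarrow v_i+v_{i+1}
\end{equation}
replaces $e_i$ by $e_i'=e_i+he_{i+1}$, so that
$he_{i+1}\equiv e_i'-\sum_{m<i}a_me_m \pmod p$. As $h$ is invertible modulo
$p$, we now have a relation \eqref{eq:dep} with $i+1$ in place of $i$.
Repeating this, we may assume that $i=n$ or $pd_i\mid d_{i+1}$. Now set
\begin{equation}\label{eq:raise}
  v_i\leftarrow v_i-\sum_{m<i}a_m\frac{d_i}{d_m}\,v_m,\qquad
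  d_i\leftarrow p\,d_i .
\end{equation}
The divisibility chain is preserved. In terms of the old quantities, the new
$Av_i$ equals $d_i\big(e_i-\sum_{m<i}a_me_m\big)$, which is divisible by
$pd_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Start from $V=D=I$, $E=A$, and apply Lemma~\ref{lem:move} with $p=p_j$. By
\eqref{eq:det}, this can be done exactly $\kappa_j$ times, after which
$p\nmid\det E$ and we have a local Smith form.

The bounds $\deg v_m\le\max(\deg d_m-1,0)$ hold at the start. They survive
\eqref{eq:shift}, because the entries of $D$ are powers of $p$, so that
$p\nmid h$ means $d_i=d_{i+1}$. They survive \eqref{eq:raise}, because
$\deg v_m\le\deg d_m$ shows that each term there has degree less than
$\deg(pd_i)$.
\end{proof}

Lemma~\ref{lem:move} does not require the entries of $D$ to be powers of $p$.
We may therefore continue from one prime to the next, and dispense with
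Steps~2 and~3 altogether.

\begin{corollary}\label{cor:direct}
Starting from $V=D=I$, apply Lemma~\ref{lem:move} once for each irreducible
factor of $\Delta$, counted with multiplicity and taken in any order. The
result is a Smith form of $A$.
\end{corollary}

\begin{proof}
By \eqref{eq:det}, every factor not yet used divides $\det E$, and at the end
$\det D=\Delta$.
\end{proof}

\subsection{Gluing the Local Multipliers (Step 2)}

The Chinese remainder theorem provides a solution of \eqref{eq:glue}.
Explicitly, fix $i$, choose $\beta_j\ge\max(\kappa_{ji},1)$, and put
\[
  b_i=\sum_j g_jf_jv_{ji},\qquad\text{where}\qquad
  f_j=\prod_{k\ne j}p_k^{\beta_k},\qquad \sum_jg_jf_j=1 .
\]
Modulo $p_j^{\beta_j}$, only the $j$th term of each sum remains, so
$b_i\equiv v_{ji}$. The two formulas for $B$ in \cite[Section~3.2]{WY} are the
cases $\beta_j=\kappa_{jn}$ and $\beta_j=\max(\kappa_{ji},1)$.

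For any solution of \eqref{eq:glue} and every $j$, we have
$Ab_i\equiv Av_{ji}\equiv0\pmod{p_j^{\kappa_{ji}}}$ and
$\det B\equiv\det V_j\not\equiv0\pmod{p_j}$. Therefore
\begin{equation}\label{eq:B}
  ABD^{-1}\text{ is polynomial},\qquad\quad \gcd(\det B,\Delta)=1 .
\end{equation}

\subsection{The Global Multiplier (Step 3)}

For $i=n,n-1,\dots,2$, apply (F3) to the first $i$ rows of the working matrix,
initially $B$, to clear column $i$ above the diagonal. The zeros already
created in later columns are not disturbed. If $V^{-1}$ is the product of the
row operations, then $V^{-1}B$ is lower triangular, so Step~3 can be carried
out.

It remains to prove that $V$ is a multiplier. The argument in fact describes
all multipliers.

\begin{proposition}\label{prop:key}
Let $B$ satisfy \eqref{eq:B}, and let $V$ be unimodular. Then $E=AVD^{-1}$ is
unimodular if and only if $L=D(V^{-1}B)D^{-1}$ is polynomial.
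\end{proposition}

\begin{proof}
The product $EL=ABD^{-1}$ is polynomial. If $L$ is polynomial, then so are
\[
  (\det L)\,E=(EL)\adj L\qquad\text{and}\qquad \Delta E=AV\adj D .
\]
Since $\det L=\mathrm{const}\cdot\det B$ is coprime to $\Delta$, (F2) shows
that $E$ is polynomial. Its determinant, $\det A\det V/\Delta$, is a nonzero
constant. Conversely, if $E$ is unimodular, then $L=E^{-1}(EL)$ is polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $L_{mi}=(d_m/d_i)(V^{-1}B)_{mi}$. This is a polynomial for $m\ge i$
because $d_i\mid d_m$, and for $m<i$ by \eqref{eq:tri}. Now apply
Proposition~\ref{prop:key}.
\end{proof}

\begin{rmk}\label{rmk:variants}
Two shortcuts are proposed in \cite[Section~3.3]{WY}. One is to stop the
elimination as soon as $d_i=1$. The other is to reduce the first $i$ entries
of column $i$ modulo $d_i$ before clearing it. Neither needs a separate
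correctness proof. Under both, column $i$ of the working matrix remains
congruent modulo $d_i$ to column $i$ of $QB$, where $Q$ is the product of the
row operations so far. At the end, the working matrix vanishes above the
diagonal in every column with $d_i\neq1$. Thus $V=Q^{-1}$ satisfies
\eqref{eq:tri}.
\end{rmk}

\section{Comparison with Earlier Proofs}\label{sec:compare}

Steps 1--3 are due to Wilkening and Yu. So is the use of \eqref{eq:raise} for
a general irreducible $p$, which extends the method of \cite{W} and is a
relative of classical column reduction \cite{Kailath}. In \cite{WY}, the
entries of $D$ at that stage are powers of one prime, and they are kept in
order by permuting columns. This is no longer possible once several primes are
present, since different primes may call for different permutations. The
operation \eqref{eq:shift}, which resembles the addition used to enforce
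divisibility in textbook proofs, moves the \emph{dependence} forward and
leaves $D$ alone. This is why one lemma gives both the local forms and
Corollary~\ref{cor:direct}. We have not seen the lemma in this form elsewhere.

The largest saving is in Step~3. The proof in \cite{WY} first shows that the
diagonal entries of $V^{-1}B$ are coprime to the invariant factors, and then
obtains $d_i\mid Av_i$ by downward induction on $i$. For the reduced variant,
it follows two sequences of matrices through the elimination, derives a
formula for their difference by induction, compares their determinants, and
runs the downward induction again. Proposition~\ref{prop:key} involves no
induction and does not refer to the elimination. The point is that
triangularity matters only because it makes $L$ polynomial, and this property
is unaffected by adding multiples of $d_i$ to column $i$.

Conjugation by $D$ is a known device. The unimodular matrices that remain
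polynomial under it form what is called the Zelisko group, and the multipliers
of a given matrix form a coset of that group; see
\cite[Chapter~2]{Shchedryk}. Proposition~\ref{prop:key} extends this
description to a reference matrix $B$ that is invertible only modulo $\Delta$.

The proof in \cite[Lemmas~3 and 10--12]{BLS} shows that each diagonal entry of
the Hermite form is coprime to the corresponding invariant factor. It then
writes the inverse of the Hermite form as a product of $2n$ matrices, and
checks that each preserves the defining properties of a ``Smith massager.''
In place of $\gcd(\det B,\Delta)=1$, a massager has the weaker property that
$B'=[b_i,\dots,b_n]$ has independent columns modulo each prime factor of
$d_i$. Step~2 makes this generality unnecessary here, but the adjugate handles
it as well. If $V^{-1}B$ is lower triangular, then $B'=V'T$ with
$V'=[v_i,\dots,v_n]$ and $T$ square. The independence makes $\det T$ coprime
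to $d_i$, and $(\det T)AV'=AB'\adj T\equiv0\pmod{d_i}$ gives $d_i\mid Av_i$.

\section{Discussion}

The bare existence of the Smith form has short classical proofs by elimination
\cite{GLR}, and from it one can read off local forms and deduce that local
equivalence implies global equivalence \cite[Lemma~1]{CRS}. Such arguments do
not build a global multiplier from local computations, which is the content of
Theorem~\ref{thm:main} and Corollary~\ref{cor:direct}. The corollary gives the
shortest route to such a multiplier that we know: it needs only (F1) and
Lemma~\ref{lem:move}. The theorem has the advantage that the primes are
treated independently, so that the local forms can be computed in parallel.

We have simplified the proof, and make no claim about running time. In
particular, the degree bound in Theorem~\ref{thm:main}(a) concerns one prime
at a time, and we do not assert it for the multiplier of
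Corollary~\ref{cor:direct}. Apart from the statements about degrees, the
arguments apply over any principal ideal domain, with units in place of
nonzero constants and B\'ezout's identity in place of the Euclidean algorithm.

\appendix
\section{The Order of Operations in Step 1}\label{app}

Algorithm~1 of \cite{WY} works with a single prime $p=p_j$ and uses a cyclic
permutation instead of \eqref{eq:shift}. In our notation, it starts from
$V=D=I$ and $i=1$, and repeats the following while $i\le n$. If no relation
\eqref{eq:dep} holds, it increases $i$. Otherwise, it performs
\eqref{eq:raise} and moves column $i$ of $V$, together with $d_i$, to the last
position. (The counter $k$ of \cite{WY} is the exponent of $p$ in $d_i$, and
the residual $y_i$ is $e_i$ modulo $p$.)

The exponents of $p$ in $d_i,\dots,d_n$ always read $k,\dots,k,k+1,\dots,k+1$,
with the second group possibly empty. Raising the first of them and moving it
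to the end therefore preserves the divisibility chain. By \eqref{eq:det}, this
happens at most $\kappa_j$ times, so the loop ends. The columns
$e_1,\dots,e_{i-1}$ are always independent modulo $p$, so at the end
$p\nmid\det E$. The degree bounds survive \eqref{eq:raise} as in
Section~\ref{sec:step1}. Hence this order of operations also yields
Theorem~\ref{thm:main}(a).

The other two local routines in \cite{WY} organize this computation as nested
nullspace calculations on arrays of coefficients. We do not rederive these
implementations; Theorem~\ref{thm:main}(b) applies to local Smith forms
however they are computed.

\begin{thebibliography}{99}

\bibitem{BLS} S.~Birmpilis, G.~Labahn and A.~Storjohann, A fast algorithm for
computing the Smith normal form with multipliers for a nonsingular integer
matrix, \emph{J. Symbolic Comput.} 116 (2023), 146--182. arXiv:2111.09949.

\bibitem{CRS} R.~M. Corless, L.~Rafiee Sevyeri and B.~D. Saunders,
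Equivalences for linearizations of matrix polynomials, 2021. arXiv:2102.09726.

\bibitem{GKS} I.~Gohberg, M.~A. Kaashoek and F.~van Schagen, On the local
theory of regular analytic matrix functions, \emph{Linear Algebra Appl.} 182
(1993), 9--25.

\bibitem{GLR} I.~Gohberg, P.~Lancaster and L.~Rodman, \emph{Matrix
Polynomials}, Academic Press, 1982.

\bibitem{Kailath} T.~Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{KKS} E.~Kaltofen, M.~S. Krishnamoorthy and B.~D. Saunders, Fast
parallel computation of Hermite and Smith forms of polynomial matrices,
\emph{SIAM J. Algebraic Discrete Methods} 8 (1987), 683--690.

\bibitem{Kannan} R.~Kannan, Solving systems of linear equations over
polynomials, \emph{Theoret. Comput. Sci.} 39 (1985), 69--88.

\bibitem{Shchedryk} V.~Shchedryk, \emph{Arithmetic of Matrices over Rings},
arXiv:2502.10416.

\bibitem{SL} A.~Storjohann and G.~Labahn, A fast Las Vegas algorithm for
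computing the Smith normal form of a polynomial matrix, \emph{Linear Algebra
Appl.} 253 (1997), 155--173.

\bibitem{Villard} G.~Villard, Generalized subresultants for computing the
Smith normal form of polynomial matrices, \emph{J. Symbolic Comput.} 20
(1995), 269--286.

\bibitem{W} J.~Wilkening, An algorithm for computing Jordan chains and
inverting analytic matrix functions, \emph{Linear Algebra Appl.} 427 (2007),
6--25.

\bibitem{WY} J.~Wilkening and J.~Yu, A local construction of the Smith normal
form of a matrix polynomial, \emph{J. Symbolic Comput.} 46 (2011), 1--22.
arXiv:0809.2978.

\end{thebibliography}
\end{document}
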